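\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bW}{\mathbf{W}}

\begin{document}

\title{Reservoir Computing Universality by Point Separation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

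\begin{abstract}
A short proof is given of the theorem of Gonon and Ortega on the $L^p$-universality of reservoir computers with stochastic inputs. It covers all their families under the original hypotheses: linear reservoirs with polynomial or neural network readouts, trigonometric state-affine systems, and echo state networks. The main simplification concerns echo state networks. Earlier proofs build a network that approximately stores past inputs, and then control how the storage error propagates. Here it is only necessary to tell two input sequences apart, which a chain of single neurons does exactly. No martingale theory, moment problem theory, or feedforward approximation theorem is invoked, and the two classical lemmas that are needed are proved in full.
\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{family} of learning machines is called universal when its members come arbitrarily close to every target in a given class. For feedforward networks, the classical results of this kind are \cite{Cybenko,HSW,Hornik}. This paper deals with reservoir computers \cite{Maass,Jaeger}, which turn an input sequence $\bz_t\in\R^n$ into an output sequence $y_t\in\R$ through the equations
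\begin{equation}\label{eq:RC}
\bx_t=F(\bx_{t-1},\bz_t),\qquad y_t=h(\bx_t).
\end{equation}
Here $F\colon\R^N\times\R^n\to\R^N$ is the reservoir map and $h\colon\R^N\to\R$ is the readout.

For uniformly bounded inputs and fading memory targets, universality was obtained in \cite{Boyd,Maass,SAS,ESN}. Gonon and Ortega \cite{GO} removed both restrictions by measuring the error in the $L^p$ norm of a fixed input process. They showed that every $p$-integrable functional of the past can be approximated by linear reservoirs with nonlinear readouts, by trigonometric state-affine systems, and by echo state networks (ESNs).

The ESN case is the delicate one, because the readout is linear and an input that is $k$ steps old has passed $k+1$ times through the activation function. The proof in \cite{GO} truncates the memory by martingale convergence and applies Hornik's $L^p$ approximation theorem. It then uses Hornik's uniform theorem to approximate the identity map on growing cubes, shows that the iterates of these approximations converge, and assembles all the pieces into a block matrix. The other proofs for this architecture that we know also make the network imitate a second dynamical system. In \cite{ESN} the state map of another reservoir is approximated, in \cite{GOfading} approximate identities are chained, and in \cite{LiYang} past inputs are approximately reconstructed from random features.

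The aim of this paper is to show that \emph{the reservoir does not have to reproduce the past: it only has to distinguish different pasts}. Consider the signals that can be fed to a new neuron attached to an ESN. They form a vector space, and this space separates input sequences, since one more neuron carries a distinction one step further in time. The activations of a separating vector space span a dense subspace of $L^p$, and these activations are again ESN outputs. This is the entire argument. The same density criterion settles each of the other families in a few lines.

The tools are not new. Point separation and the Stone--Weierstrass theorem have long been used for reservoir families that are closed under products \cite{Boyd,SAS,Ehlers}, a property that ESNs lack in general. The passage from a separating linear family to a dense family of shallow networks goes back to \cite{HSW} and was developed on general spaces in \cite{Stinchcombe,CST,Ismailov}. The combination of duality and Fourier transforms comes from \cite{Cybenko,Hornik}, and \cite{GO} uses it for state-affine systems. Parallel connections and nilpotent reservoirs also appear in \cite{GO}. What we have not found in the literature is the application of point separation to the pre-activations of the ESN itself, which removes the approximation of the identity and the error analysis that comes with it.

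Section~\ref{sec:prelim} fixes the setting and states the density criterion. Section~\ref{sec:results} proves the universality results, which are collected in Theorem~\ref{thm:main}. The appendix proves the two lemmas behind the criterion.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

Let $\N=\{0,1,\ldots\}$ and $\Z_-=-\N$. The space $S:=(\R^n)^{\Z_-}$ of input histories carries the product topology. It is metrizable, and its Borel sets are those of the product $\sigma$-algebra. The delay $\tau\colon S\to S$ is given by $(\tau\bz)_t:=\bz_{t-1}$. We denote by $\Lambda$ the vector space of the linear forms
\[
\ell(\bz)=\sum_{k=0}^K\bu_k\cdot\bz_{-k},\qquad K\in\N,\quad \bu_k\in\R^n .
\]
A function $\sigma\colon\R\to\R$ is called \emph{admissible} if it is bounded, Borel measurable, and not Lebesgue-almost everywhere equal to a constant. Every bounded, continuous, non-constant function is admissible.

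\subsection{Filters, functionals, and reservoir systems}\label{sec:systems}

A functional is a map $H\colon S\to\R$. Causal and time-invariant filters are exactly the maps of the form $U_H(\bz)_t=H(\ldots,\bz_{t-1},\bz_t)$. The system \eqref{eq:RC} has the \emph{echo state property} if each input sequence admits exactly one state sequence. Its functional is then $\bz\mapsto y_0$.

We call \eqref{eq:RC} \emph{triangular} if $F$ is continuous and its $j$th component depends only on the input and on the state components with index less than $j$. In that case the input determines the first component of the state at all times, these two sequences determine the second component, and so on. Thus, whether time runs over $\Z$ or $\Z_-$, there is exactly one state sequence, and $\bx_t$ is a fixed continuous function of $\bz_t,\ldots,\bz_{t-N+1}$. A triangular system therefore has the echo state property and a causal, time-invariant filter. Its functional $f$ satisfies $y_{-1}=f(\tau\bz)$ and is continuous if $h$ is.

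Triangularity is preserved when two systems are run in parallel on the same input. It is also preserved when we append a last state component that is a continuous function of $\bx_{t-1}$ and $\bz_t$.

\subsection{Stochastic inputs}\label{sec:stochastic}

Fix $p\in[1,\infty)$ and an $\R^n$-valued process $\bZ=(\bZ_t)_{t\in\Z_-}$ on a probability space $(\Omega,\Fc,\P)$. Let $\mu$ be its law on $S$. A family of reservoir systems is \emph{$L^p$-universal for $\bZ$} if, for each measurable $H$ with $H(\bZ)\in L^p$ and each $\varepsilon>0$, it has a member with the echo state property, a causal and time-invariant filter, and a functional $f$ such that $f(\bZ)\in L^p$ and
\begin{equation}\label{eq:approx}
\|H(\bZ)-f(\bZ)\|_p<\varepsilon .
\end{equation}
The left-hand side equals $\|H-f\|_{L^p(\mu)}$. It therefore suffices to find triangular members of the family whose functionals form a dense subspace of $L^p(\mu)$.

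Two further conclusions of \cite{GO} are then automatic. First, the outputs $f(\bZ)$ are dense in $L^p(\Omega,\Fc_{-\infty},\P)$, where $\Fc_{-\infty}$ is generated by $\bZ$, because every element of that space has the form $H(\bZ)$. Second, if $\bZ$ is stationary, then every $\tau^k\bZ$ has law $\mu$, so \eqref{eq:approx} gives
\begin{equation}\label{eq:filter}
\sup_{t\in\Z_-}\|U_H(\bZ)_t-U_f(\bZ)_t\|_p<\varepsilon .
\end{equation}

\subsection{A density criterion}

A \emph{separating space} is a real vector space $\Ec$ of continuous, possibly unbounded, functionals such that for any $\bz\ne\bw$ in $S$ some $g\in\Ec$ has $g(\bz)\ne g(\bw)$. The space $\Lambda$ is an example. Let $q\in(1,\infty]$ be the exponent conjugate to $p$.

\begin{proposition}\label{prop:criterion}
Let $\Ec$ be a separating space and $\Vc$ a linear subspace of $L^p(\mu)$. Then $\Vc$ is dense, provided that every $G\in L^q(\mu)$ that annihilates $\Vc$ satisfies
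\begin{equation}\label{eq:char}
\int e^{ig}\,G\,\dd\mu=0\qquad\text{for all } g\in\Ec .
\end{equation}
This condition holds in each of the following cases:
\begin{itemize}
\item[(a)] $\cos g$ and $\sin g$ belong to $\Vc$ for all $g\in\Ec$;
\item[(b)] for some admissible $\sigma$, the function $\sigma(g+b)$ belongs to $\Vc$ for all $g\in\Ec$ and $b\in\R$.
\end{itemize}
\end{proposition}

\begin{proof}
Let $G$ annihilate $\Vc$ and consider the finite signed measure $\nu:=G\mu$. By Lemma~\ref{lem:SW}, condition \eqref{eq:char} forces $\nu=0$, that is, $G=0$. Density follows from the Hahn--Banach theorem.

In case (a), \eqref{eq:char} is immediate. In case (b), fix $g\in\Ec$. Since $ag\in\Ec$, we have $\int\sigma(ag+b)\,\dd\nu=0$ for all $a,b\in\R$. Lemma~\ref{lem:disc}, applied to the image of $\nu$ under $g$, gives \eqref{eq:char}.
\end{proof}

\section{$L^p$-universality results}\label{sec:results}

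\subsection{Linear reservoirs with nonlinear readouts}

A linear reservoir has the form
\begin{equation}\label{eq:linear}
\bx_t=A\bx_{t-1}+C\bz_t,\qquad y_t=h(\bx_t),
\end{equation}
with $A\in\R^{N\times N}$ and $C\in\R^{N\times n}$. We only use the delay line, for which $N=n(K+1)$, $x_t^{(j)}=z_t^{(j)}$ for $j\le n$, and $x_t^{(j)}=x_{t-1}^{(j-n)}$ for $j>n$. It is triangular, and its functional is $h(\bz_0,\ldots,\bz_{-K})$.

\begin{proposition}\label{prop:poly}
Assume that for each $K\in\N$ there is an $\alpha>0$ with
\begin{equation}\label{eq:moment}
\int\exp\Big(\alpha\sum_{k=0}^K\sum_{j=1}^n|z_{-k}^{(j)}|\Big)\,\mu(\dd\bz)<\infty .
\end{equation}
Then the systems \eqref{eq:linear} with polynomial $h$ are $L^p$-universal for $\bZ$.
\end{proposition}

\begin{proof}
We follow the classical proof of the completeness of the Hermite polynomials. Delay lines realize the space $\Vc$ of all polynomials in finitely many coordinates, and $\Vc\subset L^p(\mu)$ by \eqref{eq:moment}. Let $G\in L^q(\mu)$ annihilate $\Vc$ and let $\ell\in\Lambda$. By \eqref{eq:moment}, $e^{\delta|\ell|}\in L^p(\mu)$ for some $\delta>0$, so $e^{\delta|\ell|}G$ is integrable. Hence $\Phi(s):=\int e^{s\ell}G\,\dd\mu$ is holomorphic on the strip $|\operatorname{Re}s|<\delta$. All the derivatives $\Phi^{(m)}(0)=\int\ell^mG\,\dd\mu$, $m\in\N$, vanish, and so $\Phi(i)=0$. This is \eqref{eq:char} for $\Ec=\Lambda$.
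\end{proof}

Neural network readouts require no moment condition.

\begin{corollary}\label{cor:nn}
Let $\sigma$ be admissible. The systems \eqref{eq:linear} with readouts $h(\bx)=\sum_{j=1}^m\beta_j\sigma(\bm{\alpha}_j\cdot\bx+b_j)$, where $m\in\N$, $\bm{\alpha}_j\in\R^N$, and $\beta_j,b_j\in\R$, are $L^p$-universal for every $\bZ$.
\end{corollary}

\begin{proof}
Delay lines with these readouts realize the span of the bounded functionals $\sigma(\ell+b)$, $\ell\in\Lambda$, $b\in\R$. Apply Proposition~\ref{prop:criterion}(b) with $\Ec=\Lambda$.
\end{proof}

\begin{remark}
In \cite{GO,Hornik} the hypothesis on $\sigma$ is phrased as ``bounded and non-constant''. For discontinuous $\sigma$ this has to be read as admissibility. Measurability is tacit there. Moreover, if $\sigma$ is constant almost everywhere and the $\bZ_t$ are independent standard Gaussian vectors, then every $\sigma(\ell(\bZ)+b)$ is almost surely constant and universality fails.
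\end{remark}

\subsection{Trigonometric state-affine systems with linear readouts}

A trigonometric polynomial on $\R^n$ is a finite real linear combination of cosines and sines of linear forms. A trigonometric state-affine system is given by
\begin{equation}\label{eq:SAS}
\bx_t=P(\bz_t)\bx_{t-1}+Q(\bz_t),\qquad y_t=\bW^\top\bx_t,
\end{equation}
where $\bW\in\R^N$ and the entries of the matrix $P$ and of the vector $Q$ are trigonometric polynomials.

\begin{theorem}\label{thm:SAS}
The systems \eqref{eq:SAS} are $L^p$-universal for every $\bZ$.
\end{theorem}

\begin{proof}
Let $\Vc$ be the set of bounded functionals of triangular systems \eqref{eq:SAS}. Running systems in parallel shows that $\Vc$ is a vector space. It contains $1$, as we see by taking $N=1$, $P=0$, and $Q=\bW=1$.

Let $f\in\Vc$ be realized with state $\bx_t$ and readout $\bW$, and let $r$ be a trigonometric polynomial. Append the component $x'_t=r(\bz_t)\bW^\top\bx_{t-1}$ and read it out. This shows that $\bz\mapsto r(\bz_0)f(\tau\bz)$ belongs to $\Vc$. By induction, $\Vc$ contains all products $\prod_{k=0}^Kr_k(\bz_{-k})$ of trigonometric polynomials. It therefore contains the real and imaginary parts of $e^{i\ell(\bz)}=\prod_{k=0}^Ke^{i\bu_k\cdot\bz_{-k}}$ for each $\ell\in\Lambda$. Apply Proposition~\ref{prop:criterion}(a).
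\end{proof}

\subsection{Echo state networks}

An echo state network is a system
\begin{equation}\label{eq:ESN}
\bx_t=\sigma(A\bx_{t-1}+C\bz_t+\bm{\zeta}),\qquad y_t=\bW^\top\bx_t,
\end{equation}
where $A\in\R^{N\times N}$, $C\in\R^{N\times n}$, $\bm{\zeta},\bW\in\R^N$, and $\sigma$ acts on each component.

\begin{theorem}\label{thm:ESN}
Let $\sigma$ be bounded, continuous, and non-constant. Then the networks \eqref{eq:ESN} are $L^p$-universal for every $\bZ$.
\end{theorem}

\begin{proof}
Let $\Vc$ be the set of functionals of the networks \eqref{eq:ESN} with $A$ strictly lower triangular. These networks are triangular, and their functionals are bounded and continuous. Running networks in parallel shows that $\Vc$ is a vector space. Hence
\[
\Ec:=\{\bz\mapsto\bu\cdot\bz_0+f(\tau\bz)\ :\ \bu\in\R^n,\ f\in\Vc\}
\]
is a vector space of continuous functionals. Given a network that realizes $f$, append the neuron
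\[
x'_t=\sigma(\bW^\top\bx_{t-1}+\bu\cdot\bz_t+b)
\]
and read it out. Since $\bW^\top\bx_{-1}=f(\tau\bz)$, we obtain
\begin{equation}\label{eq:closure}
\sigma(g+b)\in\Vc\qquad\text{for all } g\in\Ec,\ b\in\R .
\end{equation}
By Proposition~\ref{prop:criterion}(b), it remains to check that $\Ec$ is separating.

We show by induction on $k$ that $\Ec$ separates every pair $\bz,\bw$ with $\bz_{-k}\ne\bw_{-k}$. For $k=0$, take $f=0$ and $\bu=\bz_0-\bw_0$. For $k\ge1$, the induction hypothesis gives $g\in\Ec$ with $g(\tau\bz)\ne g(\tau\bw)$. Choose an affine map $s\mapsto as+b$ that sends these two numbers to two points at which $\sigma$ takes different values. Then $f:=\sigma(ag+b)$ belongs to $\Vc$ by \eqref{eq:closure}, and $f\circ\tau\in\Ec$ separates $\bz$ from $\bw$.
\end{proof}

The choice of the affine map in the last step is the two-point argument used for feedforward networks in \cite{HSW}. The proof has two by-products.

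\begin{remark}
Let $D\subset S$ be compact. Lemmas~\ref{lem:SW} and~\ref{lem:disc} apply to all finite signed measures, so no nonzero such measure on $D$ annihilates $\Vc$. By the Riesz and Hahn--Banach theorems, $\Vc$ is uniformly dense in $C(D)$. Taking for $D$ a product of closed balls and treating each output component separately, we recover the fading memory theorem \cite[Theorem~2.1]{GOfading} without its Lipschitz assumption on $\sigma$.
\end{remark}

\begin{remark}
For any $\delta>0$, one may require in the definition of $\Vc$ that the spectral norm satisfy $\|A\|<\delta$. Parallel connections preserve this bound. Before appending a neuron, replace the network by $m$ parallel copies, each read out with $\bW/m$. The functional is unchanged, and the reservoir matrix after appending has norm at most $\|A\|+\|\bW\|/\sqrt m$, which is less than $\delta$ for large $m$. For Lipschitz $\sigma$, the approximating networks can thus be taken to be contractions. A continuous-time universality theorem with a prescribed contraction rate is proved in \cite{AOR}.
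\end{remark}

\subsection{The statement on the sequence space}

We finish by collecting the results in the form of \cite[Theorem~III.9]{GO} (numbered as in the July 2018 preprint).

\begin{theorem}\label{thm:main}
Let $p\in[1,\infty)$, let $\mu$ be a probability measure on $(\R^n)^{\Z_-}$, let $H\in L^p(\mu)$, and let $\varepsilon>0$. Each of the following families contains a system with the echo state property, a causal and time-invariant filter, and a functional $f\in L^p(\mu)$ such that $\|H-f\|_{L^p(\mu)}<\varepsilon$:
\begin{itemize}
\item linear reservoirs \eqref{eq:linear} with polynomial readouts, if $\mu$ satisfies the moment condition of Proposition~\ref{prop:poly};
\item linear reservoirs \eqref{eq:linear} with neural network readouts, for any admissible $\sigma$;
\item trigonometric state-affine systems \eqref{eq:SAS};
\item echo state networks \eqref{eq:ESN}, for any bounded, continuous, non-constant $\sigma$.
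\end{itemize}
For any process $\bZ$ with law $\mu$, this system satisfies \eqref{eq:approx}, and it satisfies \eqref{eq:filter} if $\bZ$ is stationary.
\end{theorem}

\begin{proof}
Apply Proposition~\ref{prop:poly}, Corollary~\ref{cor:nn}, and Theorems~\ref{thm:SAS} and~\ref{thm:ESN} to the coordinate process on $(S,\mu)$. The last assertion was shown in Section~\ref{sec:stochastic}.
\end{proof}

\section{Conclusion}

The universality theorems of \cite{GO} all follow from one density criterion. For linear and state-affine reservoirs it is applied to the linear forms in the past inputs. For echo state networks it is applied to the pre-activations of the networks themselves, so that nothing has to be approximated inside the recursion. Like the original argument, this one gives no bound on the number of neurons.

\appendices
\section{Auxiliary Lemmas}

The first lemma is a standard consequence of the Stone--Weierstrass theorem; compare \cite[Chapter~3, Theorem~4.5]{EK}.

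\begin{lemma}\label{lem:SW}
Let $\Ec$ be a separating space and $\nu$ a finite signed Borel measure on $S$. If $\int e^{ig}\,\dd\nu=0$ for all $g\in\Ec$, then $\nu=0$.
\end{lemma}

\begin{proof}
The measure $\nu$ annihilates the span $\mathcal T$ of the functions $\cos g$ and $\sin g$, $g\in\Ec$. By the product-to-sum formulas, $\mathcal T$ is an algebra of bounded continuous functions, and it contains $1$. It separates points, since for $\bz\ne\bw$ we can arrange $g(\bz)-g(\bw)=\pi$ by scaling.

Let $f\colon S\to[-1,1]$ be continuous and let $\varepsilon>0$. Choose closed balls $B_k\subset\R^n$ with $|\nu|(\{\bz_{-k}\notin B_k\})<2^{-k-1}\varepsilon$, $k\in\N$. Their product $D$ is compact, and $|\nu|(S\setminus D)<\varepsilon$. By the Stone--Weierstrass theorem, some $v\in\mathcal T$ is within $\varepsilon$ of $f$ on $D$. The same is then true of $\tilde v:=\max(-1,\min(1,v))$. Since $v$ is bounded, $\tilde v$ is a uniform limit on $S$ of polynomials in $v$, so $\int\tilde v\,\dd\nu=0$. Hence
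\[
\Big|\int f\,\dd\nu\Big|=\Big|\int(f-\tilde v)\,\dd\nu\Big|\le\varepsilon|\nu|(S)+2\varepsilon .
\]
Thus $\nu$ annihilates all bounded continuous functions. As $S$ is metrizable, $\nu=0$.
\end{proof}

The second lemma is the one-dimensional case of \cite[Theorem~5]{Hornik}, which is proved there with the theory of translation-invariant subspaces of $L^1(\R)$. We give a direct proof by averaging over dilations. This device comes from Calder\'on's reproducing formula \cite{Calderon} and is familiar in the ridgelet analysis of neural networks \cite{Sonoda}.

\begin{lemma}\label{lem:disc}
Let $\sigma$ be admissible and let $\rho$ be a finite signed Borel measure on $\R$ with $\int\sigma(ax+b)\,\rho(\dd x)=0$ for all $a,b\in\R$. Then $\hat\rho(\xi):=\int e^{-i\xi x}\rho(\dd x)=0$ for all $\xi\in\R$.
\end{lemma}

\begin{proof}
Let $\gamma$ be the standard Gaussian density and put
\[
\psi(x):=\iint\gamma(x-s+t)\,\rho(\dd s)\,\rho(\dd t).
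\]
Then $\psi$ and all its derivatives are integrable, and $\hat\psi=\hat\gamma\,|\hat\rho|^2$ is continuous, even, and nonnegative. It suffices to show that the finite number $c:=\int_0^\infty a\,\hat\psi(a)\,\dd a$ is zero.

For $a>0$ let $\psi_a(x):=\psi(x/a)/a$. Then
\[
(\sigma*\psi_a)(b)=\iiint\sigma(b-ay-as+at)\,\rho(\dd t)\,\rho(\dd s)\,\gamma(y)\,\dd y
\]
vanishes for all $b$, because the innermost integral does. Fix $\varphi\in C_c^\infty(\R)$. Since $\varphi'''*\psi_a=\varphi*(\psi_a)'''$, we have
\[
\|\varphi'''*\psi_a\|_1\le\min\big(\|\varphi'''\|_1\|\psi\|_1,\ a^{-3}\|\varphi\|_1\|\psi'''\|_1\big),
\]
with norms in $L^1(\R)$. Therefore
\[
\kappa:=\int_0^\infty a\,(\varphi'''*\psi_a)\,\dd a
\]
converges absolutely in $L^1(\R)$. Fubini's theorem gives $\sigma*\kappa=0$ and, for $\xi\ne0$,
\[
\hat\kappa(\xi)=(i\xi)^3\hat\varphi(\xi)\int_0^\infty a\,\hat\psi(a\xi)\,\dd a=-c\,i\xi\,\hat\varphi(\xi).
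\]
Thus $\kappa=-c\varphi'$ almost everywhere, and $c\,(\sigma*\varphi')=0$ for every $\varphi\in C_c^\infty(\R)$. If $c$ were nonzero, $\sigma$ would have distributional derivative zero and would be constant almost everywhere. Hence $c=0$.
\end{proof}

\end{document}
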